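# On the Darwinian Minority Game: Life-Time Exponent −3/2 for Long Memories and for Random Histories

Claude

*Autonomous unpublished manuscript*

*In the Darwinian minority game of Challet and Zhang, the worst player is periodically replaced by a clone of the best, possibly mutated. They measured a distribution of species life times with exponent −2 and reported it to be independent of the parameters. We prove that in two regimes the exponent is −3/2: with $N$ players, the expected fraction of species outliving $t$ replacements is $t^{-1/2+o(1)}$, for $t$ up to a small power of $N$. This holds for every fixed number $S\ge2$ of strategies, replacement period and positive mutation rate. The first regime is the original game, over polynomially long runs, with a memory long enough that histories are unlikely to recur. The second is the game with random histories, over a bounded range of run lengths. With a vanishing fraction of noise traders, it includes every fixed $\rho=2^M/N$ and runs much longer than $N$ and $2^M$.*

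In the minority game [1], $N$ players repeatedly pick one of two sides, and the less crowded side wins. Each player has $S$ rules for predicting the winner from the last $M$ outcomes, and follows the rule with the best record. The game has a phase transition governed by $\rho=2^M/N$ [3]. Its analytical theories [5, 6] treat a fixed population, and mostly replace the true history by a random one, as proposed by Cavagna [4].

Challet and Zhang also let the population evolve [1, 2]. In [2] they found numerically that selection produces a self-organized state. Species life times followed a power law with exponent $-2.02\pm0.02$, which they compared with the fossil record. Later work on evolution in this game, such as [7], is also numerical, and we know of no proof of a life-time law for it. The exponent $-3/2$ is familiar from the first passage of a random walk [8]. It also appears in the mean-field Bak–Sneppen model [9], in priority queues [10], and in models of independently evolving species [11].

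Here we determine the exponent in the game itself, in the two regimes just described. The lower bound on life times is a first-passage estimate. The upper bound meets two obstacles. Only one player is removed at a time, so losers can shelter behind worse losers. Moreover, clones share their luck, so a single strategy might invade the population. We rule out the invasion first, and then limit the sheltering.

## I. Darwinism

Let $P=2^M$. A *strategy* $s$ is a table assigning an action $s(\mu)=\pm1$ to each history $\mu\in\{\pm1\}^M$. Tables are drawn uniformly and independently. Two separate draws count as different strategies, even if their tables agree. Each player holds $S$ strategies, in positions $1,\dots,S$.

We allow $n\ge0$ *noise traders* [12], who toss fair coins and take no part in selection. We assume that $N+n$ is odd. The original game has $n=0$.

At step $k$ the outcome $o_k$ is minus the sign of the sum of all actions. The *success* of $s$ is $s(\mu_k)o_k$. With *real histories*, $\mu_k$ lists the last $M$ outcomes, and the initial history is uniform. With *random histories*, the $\mu_k$ are independent and uniform.

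A player scores each of his strategies by the sum of its successes since his birth, and uses one with the highest score. His *gain* $G$ is the sum of the successes of the strategies he has used. His *mean gain* is $G$ divided by the number of steps he has lived. As in [2], players are ranked by mean gain.

A *round* consists of $\tau$ steps, and ages are counted in rounds. At the end of round $r$ the worst player is removed. His seat goes to a newborn, called player $r$, who receives the strategies of the best player, his *parent*, with zero scores. With probability $p$, the strategy in one uniformly chosen position is redrawn. The newborn is then a *mutant* and founds a species. Otherwise he joins the species of his parent. All ties are broken uniformly at random.

A species lives until it has no member left. Put

$$F(t)=\frac1{pT}\,\mathbb E\,\#\{\text{species founded in rounds }1,\dots,T\text{ that live more than }t\text{ rounds}\}.$$

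**Theorem.** *Fix $S\ge2$, $\tau\ge1$, $0<p\le1$ and $0<\delta<1$. Let $N^\delta\le T\le N^{1/\delta}$, and assume one of the following.*

*(A) Histories are real, $n=0$, and $2^M\ge T^2N^\delta$.*

*(B) Histories are random, $2^M\ge N^\delta$, and $T\le 2^M(1+\sqrt n\,)N^{-\delta}$.*

*There are $c,C>0$, depending only on $S,\tau,p,\delta$, such that for all large $N$ and all $3\le t\le N^{\delta/100}$,*

$$c\,t^{-1/2}\le F(t)\le C\,t^{-1/2}\,e^{C(\log\log t)^2}.\tag{1}$$

A tail $t^{-1/2}$ corresponds to the exponent $-3/2$ for the distribution, whereas the exponent $-2$ would give a tail $t^{-1}$.

Case (A) uses the unmodified rules. It allows any polynomial run length when $M$ is a large enough multiple of $\log N$. At fixed $\rho$ it allows only $T\ll\sqrt N$.

Case (B) reaches the regime in which players learn. Fix any $\rho>0$ and any small $\eta>0$, and take $n\approx N^\eta$ and $\delta=\eta/4$. Then $T$ may be of order $N^{1+\eta/4}$, so that every history recurs many times.

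Below, $c$ and $C$ depend only on $S,\tau,p,\delta$ and may change from line to line. We take $N$ large and set

$$W=\lfloor N^{\delta/20}\rfloor .$$

Thus $t\le W^{1/4}$, while $N$, $P$ and $T$ are all at least $W^{20}$.

Ties are implemented by independent variables attached to every player label, whether or not that player is alive. At each step, a uniform *ordering* of the $S$ positions decides between a player's leading strategies. In each round, a uniform *mark* in $[0,1]$ decides between tied best players, the highest mark winning. A second mark does the same for the worst players.

We use the inequalities of Azuma–Hoeffding and Chernoff, and the following classical facts.

- A simple random walk stays positive for $k$ steps with probability at least $c/\sqrt k$ [8].
- A sum of $j$ independent symmetric terms $\pm a_i$, with all $a_i\ge1$, lies in a given interval of length $2h\ge2$ with probability at most $Ch/\sqrt j$ [13].
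- Increasing events of independent signs are positively correlated [14].

## II. Efficiency

We first show that no player has a significant edge, as long as no strategy has spread widely.

In case (A) we replace the game by the one that reads a new entry of every table at each step. By symmetry, its outcomes are independent fair signs. The two games agree until a word of $M$ outcomes recurs. Within $2T$ rounds this has probability at most $(2\tau T)^2/P\le1/W$. The replacement changes $F$ by at most $1/(pW)$, which is negligible in (1).

Let $\vartheta$ be the first round in which the parent holds a strategy drawn more than $W$ rounds earlier, capped at $2T$. Initial strategies count as drawn in round $0$. During the rounds up to $\vartheta$, every strategy has had at most $W+1$ holders.

Call a player *recent* if he is not an initial player and was born in the last $W$ rounds. Call a strategy *active* if a living recent player holds it. Table entries are revealed only when they are read, and "the past" refers to revealed information.

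**Proposition.** *Under (A), with the replacement above, or under (B), the following hold.*

*(E1) Consider a step in a round $r\le\vartheta$. Given the past and the players' choices of strategy, the successes of the active strategies are within total variation distance $W^{-3}$ of independent fair signs.*

*(E2) With probability at least $1-1/W$, at the end of every round $r\le\vartheta$, every player of age at least $W/2$ has mean gain in $[-W^{-1/3},W^{-1/3}]$.*

*Proof.* Let $\mathcal S$ be a set of at most $SW$ strategies, determined by the past and the players' choices. Their users number at most $h=SW(W+1)$. Let $A'$ be the sum of all other actions.

Suppose that the current entries of the strategies in $\mathcal S$ have never been read. They are then independent fair signs, independent of $A'$. Hence the signs $-s(\mu)\,\mathrm{sign}(A')$, with $\mathrm{sign}(0)=1$, are independent and fair. They equal the successes unless $|A'|\le h$. The distance from independent fair signs is therefore at most

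$$\mathbb P(\text{one of these entries was read before})+\mathbb P(|A'|\le h).\tag{2}$$

In case (A) the first term vanishes. The sum $A'$ has at least $(N-h)/(W+1)$ independent nonzero terms, one for each strategy in use outside $\mathcal S$. So the second term is at most $Ch\sqrt{W/N}\le CW^{-7}$.

In case (B) with $\sqrt n\le N^{\delta/2}$, the current history has occurred before with probability at most $2\tau T/P\le4\tau W^{-10}$. If it has not, the same estimate applies.

In these two cases we obtain (E1) by taking $\mathcal S$ to be the active strategies. Taking instead the single strategy used by a given player shows that his gain has conditional drift $O(W^{-7})$. At a given age of at least $W/2$, Azuma's inequality bounds the probability of violating (E2) by $2e^{-cW^{1/3}}$. There are only polynomially many players and rounds, so (E2) follows.

It remains to treat (B) with $\sqrt n>N^{\delta/2}$. The noise traders bound the second term of (2) by $Ch/\sqrt n\le CW^{-8}$. Active strategies are at most $2W$ rounds old, so for them the first term is at most $CW/P$. This gives (E1).

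A player of age at most $P/W$ holds strategies at most $P/W+W$ rounds old. His drift is therefore $O(1/W)$, and Azuma's inequality applies as before. Older players are treated in the Appendix. ∎

By (E1) and maximal coupling at each step, we can introduce independent fair signs $Z_s(k)$, called *coins*, for all strategy labels and steps. They have two properties.

- Future coins, orderings, marks and mutation decisions are mutually independent, and independent of the past, which now includes the earlier coins.
- Call a step in a round $r\le\vartheta$ *bad* if the success of some active strategy differs from its coin. Each step is bad with conditional probability at most $W^{-3}$.

The *ideal gain* $\hat G$ of a newborn is the sum of the coins of the strategies he uses. After his removal we continue it with his first strategy. It is a simple random walk. While he is recent and alive, and up to round $\vartheta$, $|G-\hat G|$ is at most twice the number of bad steps in his life.

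Put $B=\lceil20/\delta^2\rceil$. Let $\Omega$ be the event that (E2) holds and that any $W$ consecutive rounds contain at most $B$ bad steps. Then

$$\mathbb P(\Omega^c)\le W^{-1}+2T(\tau W^{-2})^{B+1}\le2/W.$$

Write $\Omega_r=\Omega\cap\{\vartheta\ge r\}$. Two consequences will be used repeatedly, both for $r\ge W/2$.

*Protection.* On $\Omega_r$, a player of age at most $W^{1/4}$ with positive gain is not removed in round $r$. Indeed, his mean gain is at least $1/(\tau W^{1/4})>W^{-1/3}$. Some player has age at least $W/2$, and by (E2) that player is worse.

*Extreme players are young.* If $W^{-1/3}<\theta\le1$ and $a\theta\ge4B$, then

$$\mathbb P\big(\Omega_r;\ \text{in round }r\text{ some player of age}\ge a\text{ has }|\text{mean gain}|\ge\theta\big)\le C\theta^{-2}e^{-a\theta^2/8}.\tag{3}$$

Ages of at least $W/2$ are excluded by (E2). There is at most one player of each smaller age $j$, and he would need $|\hat G|\ge\theta\tau j/2$. This has probability at most $2e^{-\theta^2j/8}$. Summing over $j\ge a$ gives (3).

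## III. Influence of the clones

We now show that no strategy is inherited for long. Let $L$ be an integer with $L_0\le L\le\log^2N$, where $L_0$ is a large constant. Put

$$K=L^{2S+2},\qquad R=K^3 .$$

Call a player *perfect* if his mean gain is $1$. By (3), with $\theta=1$,

$$\mathbb P(\Omega_r;\ \text{in round }r\text{ a perfect player has age}\ge L)\le Ce^{-L/8}.\tag{4}$$

Call one of the labels $r-L,\dots,r-1$ *favoured* in round $r$ if it has the highest mark among them. This has probability $1/L$. If all perfect players are younger than $L$, then a favoured perfect player is the parent.

**Lemma 1.** *For $r\ge W/2+K$,*

$$\mathbb P(\Omega_r;\ \text{the parent in round }r\text{ is older than }R)\le e^{-L/10}.$$

*Proof.* The idea is to manufacture many players with independent luck. Cut the rounds $r-K,\dots,r-1$ into $\lfloor K/S\rfloor$ blocks of $S$ rounds. Call the block $b+1,\dots,b+S$ *forced* if both of the following hold.

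- For each $j\le S$, player $b+j$ is a mutant in position $j$.
- For each $j<S$, in round $b+j+1$, the coins of the new strategy of player $b+j$ are all $+1$, his orderings put position $j$ first, and he is favoured.

Blocks are forced independently, each with probability at least $cL^{1-S}$.

Attach a walk $Y$ to each forced block, starting when the block ends. At each step, let $j$ be the position used by player $b+S$, with $j=1$ after his removal. The increment of $Y$ is the coin of the strategy drawn in round $b+j$.

Different blocks use different strategies, and none of these coins enters the definition of a forced block. Given which blocks are forced, the walks are therefore independent simple random walks.

Call a forced block *successful* if its walk rises for the first $2B+1$ steps and then stays at least $2B+1$ until step $\tau K$. The number of successful blocks is binomial, with mean at least

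$$cK\cdot L^{1-S}\cdot K^{-1/2}=cL^2 .$$

It thus exceeds $B(2B+2)$, except with probability $e^{-cL^2}$. On $\Omega_r$, at most $B(2B+2)$ blocks contain a bad step or are followed by one within $2B+1$ steps. Choose a successful block with neither defect. Discard also the event in (4) for each of the $K$ rounds.

In this block, for each $j<S$, the new strategy of player $b+j$ succeeds throughout his first round. It is always a leader, so he always uses it. He is therefore perfect and favoured, and becomes the parent of player $b+j+1$.

Consequently player $b+S$ holds exactly the $S$ strategies drawn in the block, and $Y$ is his ideal gain. His true gain stays positive, so he is protected up to round $r$. The parent in round $r$ then has mean gain at least $1/(\tau K)$. Apply (3) with $\theta=1/(\tau K)$ and $a=R$. The total probability of failure is at most

$$e^{-cL^2}+CKe^{-L/8}+CK^2e^{-cK}\le e^{-L/10}.\qquad∎$$

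A young parent may still hold an old strategy, handed down through many generations. The next lemma excludes this.

**Lemma 2.** *There is an integer $H=H(L)\le e^{C(\log L)^2}$ such that, for $r\ge W$,*

$$\mathbb P(\Omega_r;\ \text{the parent in round }r\text{ holds a strategy older than }H)\le e^{-L/20}.$$

*Proof.* Fix a position $j$. We show that, from time to time, a mutant in position $j$ becomes the ancestor of all later newborns.

Put $\lambda=\lceil10\log R\rceil$, which is less than $L$. Consider a block of rounds $b-R,\dots,b+R$.

For each of the players $b-R,\dots,b-1$, define a walk as follows. Until the end of round $b$ it is his ideal gain. Afterwards he plays on as if he were never removed and all successes equalled the coins. If he was removed earlier, we keep his ideal gain. Take also the $S$ walks formed by the coins, from the end of round $b$, of the strategies of the parent in round $b$. Given the past before the block, each of these $R+S$ walks is a simple random walk.

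Consider three events.

(a) Each of these walks is at most $\sqrt{\lambda k}$ after $k$ steps, for all $k\le\tau R$.

(b) Player $b$ is a mutant in position $j$. The sum $Y_k$ of the first $k$ coins of his new strategy satisfies $Y_k=k$ for $k\le16\lambda$, and $Y_k>\sqrt{\lambda k}$ for $\lambda<k\le\tau R$. His first $\lambda+1$ orderings put position $j$ first. He is favoured in rounds $b+1,\dots,b+\lambda$.

(c) The block contains no bad step.

By Hoeffding's inequality, (a) fails with probability at most $(R+S)\tau Re^{-\lambda/2}\le1/2$. Event (b) uses none of the variables that determine (a), and is independent of it.

To estimate (b), first require $16\lambda$ upward steps. This gives $Y_k\ge4\sqrt{\lambda k}$ at $k=16\lambda$. Now suppose this inequality holds at some $k\ge16\lambda$, and consider the next $k$ coins.

- They sum to at least $2\sqrt{\lambda k}$ with probability at least $e^{-C\lambda}$. This is the usual lower bound for binomial tails, which applies since $2\sqrt{\lambda k}\le k/2$.
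- Their partial sums stay at least $-2\sqrt{\lambda k}$ with probability at least $1/2$, by Kolmogorov's inequality.

Both events are increasing, so they hold together with probability at least $e^{-C\lambda}/2$. In that case $Y$ stays above $\sqrt{2\lambda k}$ until time $2k$, and $Y_{2k}\ge6\sqrt{\lambda k}\ge4\sqrt{2\lambda k}$. We need $O(\log R)$ such doublings. Hence

$$\mathbb P(\mathrm b)\ge\frac pS\,e^{-C\lambda\log R}\,S^{-\lambda-1}L^{-\lambda}\ge4q,\qquad q=e^{-C(\log L)^2}.$$

Event (c) fails with probability at most $\tau(2R+1)W^{-3}\le q$. So all three events hold with conditional probability at least $q$, and they are determined by the end of the block.

Set $H=(2R+1)\lceil L/q\rceil$, which is at most $W/4$. Except with probability $e^{-L}$, some block within rounds $r-H,\dots,r-1$ satisfies (a), (b) and (c). By Lemma 1 and (4), we may also assume that in all rounds from $r-H$ to $r$, the parent has age at most $R$ and perfect players are younger than $L$.

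In such a block, player $b$ uses his new strategy for $\tau R$ steps. It is chosen by his orderings at first, and is the strict leader afterwards. His gain is thus $Y_k>0$, and he is protected.

Look at round $b+i$, with $1\le i\le R$, and put $k=\tau i$. If $k<\lambda$, player $b$ is perfect and favoured, so he is the parent. If $k\ge\lambda$, his mean gain is at least $\sqrt{\lambda/k}$. By (a) and (c), every older player of age at most $R$ has a strictly smaller mean gain. In both cases the parent was born in round $b$ or later.

The same is true after round $b+R$, since parents have age at most $R$. By induction, every player born from round $b+1$ to round $r$ descends from player $b$. The parent in round $r$ therefore holds, in position $j$, a strategy drawn in round $b$ or later.

Summing over the positions, the probability of failure is at most

$$Se^{-L}+(H+1)\big(e^{-L/10}+Ce^{-L/8}\big)\le e^{-L/20}.\qquad∎$$

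We can now remove the stopping time. If $\vartheta=r<2T$, then $r>W$ and the parent in round $r$ holds a strategy older than $W$. Apply Lemma 2 with $L=\lfloor\log^2N\rfloor$ and sum over $r$. The event $\Omega^*=\Omega\cap\{\vartheta=2T\}$ then satisfies

$$\mathbb P(\Omega^*)\ge1-3/W.\tag{5}$$

## IV. Explanation of the exponent

*The lower bound.* Let $W\le b\le T$. With probability at least $cp/\sqrt t$, player $b$ is a mutant whose ideal gain stays positive for $\tau t$ steps. If $\Omega^*$ holds and none of these steps is bad, he is protected for $t$ rounds. His species then lives more than $t$ rounds. The exceptions have probability at most $3/W+\tau t/W^3$, which is much smaller than $t^{-1/2}$. This proves the left side of (1).

*The upper bound.* We follow seats rather than players. An old player has mean gain close to zero. He can be removed only when no seat has a clearly losing occupant. We show that this becomes very unlikely once many more than $\sqrt t$ seats have recently changed hands.

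Let $t\le W^{1/4}$ be larger than a suitable constant, and put

$$L=\lfloor\log^2t\rfloor,\qquad H=H(L),\qquad w=\lfloor t/L\rfloor,\qquad\theta=w^{-1/2}.$$

An *old removal* is the removal of a player older than $t$.

**Lemma 3.** *In any window of $w$ consecutive rounds between $W$ and $2T$, the expected number of old removals is at most $CHL\sqrt w$.*

*Proof.* Let $q_0$ be the probability that a simple random walk $Y$ satisfies $Y_k>\theta k$ for all $1\le k\le\tau w$. We first check that

$$q_0\ge c/\sqrt w.\tag{6}$$

We use the cycle lemma [15] in the following form. If finitely many real numbers, each at most $1$, have sum $x>0$, then at least $x$ of their cyclic shifts have all partial sums positive.

To see this, extend the sequence periodically and consider the minimum of the partial sums from a given index on. This minimum rises by $x$ over a period. It rises only at the start of such a shift, and by at most $1$ each time.

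Applied to the increments of $Y$ minus $\theta$, the lemma gives

$$q_0\ge\frac{\mathbb E\,(Y_{\tau w}-\theta\tau w)^+}{\tau w}.$$

The central limit theorem now yields (6).

Say that an old removal in the window *opens* the seat concerned. All later occupants of this seat are born in the window, so no seat is opened twice. Fix a round $r$ of the window, and let $k_*$ be its last step. Consider the first $m$ seats opened before round $r$, where $m$ is chosen below.

Let $V_i$ be the sum of the coins used by the successive occupants of seat $i$ since its opening. It is a simple random walk, however often the occupant changes. Let $E_i$ be the event that

$$V_i(k_*)-V_i(k)<-\theta\,(k_*-k)\quad\text{for every }k\text{ from the opening up to }k_*-1 .$$

If $E_i$ occurs and the window has no bad step, then *whoever* occupies seat $i$ in round $r$ has mean gain below $-\theta$.

Once seat $i$ is open, let $f_i(k)$ be the conditional probability of $E_i$ after step $k$. Before the opening, put $f_i=q_0$. By reversing time and signs, the value of $f_i$ at the opening is at least $q_0$. After the opening, $f_i$ is a martingale that depends only on the path of $V_i$. Its increment at a step is therefore $d_iZ_{s(i)}$, where $s(i)$ is the strategy used in seat $i$ and $d_i$ is known beforehand.

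Set $\Phi=\sum_{i\le m}(f_i+f_i^2)$. At an opening $\Phi$ can only increase. At a step its increment is

$$\Delta\Phi=\sum_s Z_s\sum_{i:\,s(i)=s}(1+2f_i)\,d_i+\sum_id_i^2 .$$

Stop the process if a parent in the window holds a strategy older than $H$. Until then, each strategy is held by at most $H+1$ players born in the window. The Cauchy–Schwarz inequality and $\cosh x\le e^{x^2/2}$ give

$$\mathbb E\big[e^{-\beta\Delta\Phi}\mid\text{past}\big]\le\exp\Big[\Big(\tfrac92\beta^2(H+1)-\beta\Big)\sum_id_i^2\Big].$$

For $\beta=2/(9(H+1))$ the right side is $1$. So the stopped process $e^{-\beta\Phi}$ is a supermartingale, and its initial value is at most $e^{-\beta mq_0}$.

If all $m$ seats are opened, the process is not stopped, and no $E_i$ occurs, then $\Phi$ ends at $0$. This event has probability at most $e^{-\beta mq_0}\le e^{-L}$ for

$$m=\lceil L/(\beta q_0)\rceil\le CHL\sqrt w .$$

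Now suppose the window contains more than $m$ old removals, and let $r$ be the round of the $(m+1)$-th. The player removed in round $r$ is the worst one, so at least one of the following holds.

- The event $\Omega^*$ fails, or the window contains a bad step. This has probability at most $3/W+\tau w/W^3$.
- The process is stopped. On $\Omega^*$ this has probability at most $we^{-L/20}$, by Lemma 2.
- In some round of the window, a player older than $t$ has mean gain at most $-\theta$. On $\Omega^*$ this has probability at most $Cw^2e^{-L/8}$, by (3).
- For some round $r$, all $m$ seats are opened, the process is not stopped, and no $E_i$ occurs. This has probability at most $we^{-L}$.

The total is at most $C/w$. Since the window has only $w$ removals, the expected number of old ones is at most $m+C$. ∎

We turn removals into life times. Let $O_r$ be the number of players of age at least $t$ just after the selection of round $r$. For $r>t$,

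$$O_r-O_{r-1}=\mathbf 1\{\text{player }r-t\text{ lives more than }t\text{ rounds}\}-\mathbf 1\{\text{round }r\text{ has an old removal}\}.$$

Also $N-t\le O_r\le N$ for $r\ge t$. Sum the identity over $W<r\le T+2t$ and apply Lemma 3. The expected number of players born in rounds $W,\dots,T+t$ who live more than $t$ rounds is at most

$$t+C\,\frac Tw\,HL\sqrt w\le CT\,\frac{HL^{3/2}}{\sqrt t}.\tag{7}$$

Finally, take a species founded in a round $b\in[W,T]$ that lives more than $2t$ rounds. Either one of its members born by round $b+t$ lives more than $t$ rounds, or a member is born in $(b+t,b+2t]$.

The first case is counted by (7). In the second, the parent of that member holds the founder's new strategy, which is older than $t\ge H$. By Lemma 2 and (5), the expected number of such births is at most $2T(e^{-L/20}+3/W)$. Different species have different members, and at most $W$ species are founded before round $W$. Therefore

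$$F(2t)\le C\,\frac{HL^{3/2}}{\sqrt t}\le C\,t^{-1/2}e^{C(\log\log t)^2}.$$

Since $F$ is nonincreasing and at most $1$, this proves the right side of (1) for all $t$ in the stated range. ∎

## V. Further consequences

Under the hypotheses of the theorem, the life times of individual players obey the same bounds (1). The lower bound was proved for a single player, and the upper bound is (7).

Species also remain small. Take $L=\lfloor\log^2N\rfloor$ in Lemma 2 and sum over the rounds. With probability $1-O(1/W)$, every species founded after round $W$ has had at most $e^{C(\log\log N)^2}$ members by round $2T$. Thus, in these regimes, any fixed positive mutation rate prevents the cloning of the best player from building a crowd.

Sections III and IV use the market only through (E1) and (E2). The same exponent therefore holds, over the same range of $T$, for any rule generating the outcomes that has these two properties.

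## VI. Conclusion

In regimes (A) and (B), replacing the worst player by a clone of the best produces a power law of life times with no tuning of $S$, $\tau$ or $p>0$. In this respect the picture of [2] is confirmed. The exponent, however, is $-3/2$, so the value $-2$ is not a property of the model at all parameters.

The simulation of [2] used real histories with $N=101$, $M=8$ and $5\cdot10^5$ iterations. It lies outside both regimes, and we do not explain the value measured there. Three questions remain open: real histories at fixed $\rho$ with $T\gg N$, the limit $T\to\infty$ taken before $N\to\infty$, and the removal of the factor $e^{C(\log\log t)^2}$ from (1).

## Appendix

We complete the proof of (E2), in case (B) with $\sqrt n>N^{\delta/2}$, for players older than $P/W$. Such a player may have used every entry of his tables. We show that the market has nevertheless learned too little about these tables to give him an edge. The method is a description-length argument, of the kind used in adaptive data analysis [16].

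Put $\nu=\lfloor P/W^2\rfloor$. We prove that, except with probability $e^{-W}$, no player's gain changes by more than $2\nu/W$ over $\nu$ consecutive steps of the rounds up to $\vartheta$. Cutting his life into such stretches then bounds the mean gain of a player older than $P/W$ by $3/W$ in absolute value, as required.

Regard all tables as drawn in advance. Fix a player label $i$, an ordered set $\mathcal S$ of $S$ distinct strategy labels, a stretch of $\nu$ steps, and integer scores of modulus at most $2\tau T$ at the start of the stretch. There are at most $N^C$ choices.

Call a player a *holder* if he holds a strategy of $\mathcal S$. Up to round $\vartheta$ there are at most $S(W+1)$ holders. Call a step *close* if the actions of the non-holders and noise traders sum to at most $S(W+1)$ in absolute value.

(i) *Few histories repeat.* Each step of the stretch repeats an earlier history of the stretch with conditional probability at most $W^{-2}$. So there are at most $\nu/W$ repeats, except with probability $2^{-\nu/W}$.

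(ii) *Few steps are close.* Because of the noise traders, each step is close with conditional probability at most $CW/\sqrt n$. By (B), these bounds sum over the whole run to at most $CPW^{-19}$. So there are at most $D=\lfloor P/W^5\rfloor$ close steps, except with probability $2^{-D}$.

(iii) *The outcomes have a short description.* Condition on all histories, noise, orderings, marks and mutation decisions, and on all tables outside $\mathcal S$. Let the *record* consist of two lists:

- the outcomes of the close steps, in order;
- the rounds before $\vartheta$ in which a holder is the parent or is removed, with his label and role.

The record determines all outcomes up to round $\vartheta$, without reference to the tables in $\mathcal S$. Indeed, suppose that the earlier outcomes and selections are known. They determine who is alive, which strategy labels each player holds, and the actions and gains of all non-holders. We can thus tell whether the current step is close. If it is, its outcome is in the record. If it is not, the holders cannot change it. Likewise, a parent or removed player who is not in the record is the best or worst non-holder, with ties decided by the known marks.

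Before round $\vartheta$, holders are parents at most $SW$ times and are removed at most $S(W+1)$ times. When (ii) holds, the true outcomes are therefore an initial part of one of at most

$$2^{D+1}N^{CW}$$

candidate sequences, which do not depend on the tables in $\mathcal S$. If a record cannot be decoded further, we complete its candidate arbitrarily.

(iv) *No candidate gives an edge.* Fix a candidate. Let a fictitious player play the stretch against it, with the strategies $\mathcal S$, the fixed initial scores and the orderings of player $i$. Whenever the history is new within the stretch, his success is a fair sign given the entries read earlier in the stretch. By Azuma's inequality, these successes sum to more than $\nu/W$ in absolute value with probability at most $2e^{-\nu/(2W^2)}$. By (i), the other steps contribute at most $\nu/W$.

Since $P\ge W^{20}$, the exponent $\nu/(2W^2)\sim P/(2W^4)$ is much larger than $D+W\log N$. We may therefore sum over all candidates and over the $N^C$ initial choices. Every real player coincides on each stretch with one of the fictitious players. This proves the claim, and with it the Proposition. ∎
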